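\documentclass[11pt]{article}
\usepackage[onehalfspacing]{setspace}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}

\title{The price of selecting groups in a grouped\\ false discovery rate procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The selectively weighted procedure ``sGBH'' selects groups of hypotheses and
then applies a weighted Benjamini--Hochberg procedure to their union, using
the same p-values twice. When exactly one group contains false nulls, its
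quasi-adaptive form controls the false discovery rate (FDR) at the nominal
level $\alpha$ however the groups are selected. We ask how large selection can
make the FDR when there are $s$ such groups. For independent p-values we show
that the worst case is
\[
(1+o(1))\,\alpha\sum\nolimits_{k=0}^{s-1}2^{k}\bigl\{1-(s\alpha)^{2^{-k}}\bigr\}
\qquad\text{as }s\alpha\to0,
\]
uniformly in $s$ and with an explicit error bound. So the inflation factor
first grows as $2^{s}-1$ and then increases by about $\log\{1/(s\alpha)\}$ per
group. The same law holds for the unweighted procedure on selected groups, and
it gives the asymptotically smallest correction to the nominal level that is
valid for every selection rule. The factor $2^{s}-1$ already occurs for Normal
means with equal group sizes and a fixed effect size. In contrast, if each
group is selected from its own p-values only, the worst case is exactly
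$1-(1-\alpha)^{s}$ for every $\alpha<1/2$.
\end{abstract}

\section{Introduction}

In multiple testing with grouped hypotheses, the groups to be analyzed are
often chosen after the p-values have been seen. \citet{CS} built this step into
the grouped procedure ``GBH'' of \citet{HZZ}. Their ``sGBH'' estimates the set
$S$ of groups that contain false nulls by a set $\hat S$, and applies the
procedure of \citet{BH} (``BH'') to weighted p-values from the selected groups.
To isolate the effect of selection, they introduced a quasi-adaptive form,
``qGBH'', which uses $\hat S$ together with the true groupwise null
proportions. Their Proposition~1 shows that when $|S|=1$, no choice of $\hat S$
can push the false discovery rate (FDR) of qGBH above the nominal level
$\alpha$. They set the case $|S|>1$ aside as difficult, and their bound for the
adaptive sGBH contains the term $\Pr(\hat S\neq S)$, which can be close to $1$.

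It is well known that BH is sensitive to the family to which it is applied
\citep{FR,Efron}. Existing remedies change the error rate or the procedure. For
example, \citet{BB} control an average error over the selected families,
\citet{Heller} condition on selection, \citet{KSB} retain the full number of
hypotheses in the critical values, and \citet{GS} and \citet{Xu} construct
guarantees that hold simultaneously over many rejection sets. \citet{Ramdas}
averages prespecified analyses instead of choosing among them. To our
knowledge, the FDR that an unrestricted choice of groups can produce has not
been determined.

Two upper bounds follow from known results. With $s$ groups there are $2^s-1$
possible analyses, so the FDR is at most $(2^s-1)\alpha$. The argument of
\citet{Su} and \citet{DSZ} for ``compliant'' procedures, applied to each group,
gives $s\alpha\{1+\log(1/(s\alpha))\}$ when $s\alpha\le1$. Both look wasteful.
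The analyses overlap heavily, and if all hypotheses are true, BH on a union of
groups makes a rejection only when BH on one of these groups does. This suggests
that the worst case is about $s\alpha$.

\subsection{Main contribution}

We show that this suggestion is wrong, and we determine the worst case. Let
$L=\log\{1/(s\alpha)\}$. For independent p-values and unrestricted selection,
the largest FDR of qGBH is
\begin{equation}
\Bigl\{1+O\Bigl(\frac{\log L}{L}\Bigr)\Bigr\}\,\alpha\,C_s(L),
\qquad
C_s(L)=\sum_{k=0}^{s-1}2^k\bigl(1-e^{-L/2^k}\bigr),
\label{eq:law}
\end{equation}
as $L\to\infty$, uniformly in $s$. The same holds for BH applied to the
selected groups, and the lower bound also holds for the generic adaptive sGBH.
In particular, for fixed $s$ and small $\alpha$, a full Bonferroni correction
over all $2^s-1$ unions is necessary. At intermediate $s$, the value
\eqref{eq:law} is smaller than both bounds above by an unbounded factor. We
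obtain the corresponding law for every prescribed collection of admissible
unions that includes the single groups.

The key to the upper bound is to write the false discovery proportion of each
union as an average over one random ordering of the groups. This reduces
arbitrary group sizes to the extreme case where each group dwarfs its
predecessors. The ordering is the exponential race associated with the choice
model of \citet{Luce}. In the extreme case we combine the reverse-time
martingale of \citet{STS} with a variant of the prophet inequality of \citet{DP}
and \citet{HK}. The lower bound borrows from \citet{Su} the idea of matching the
number of rejections to one small null p-value. In his example the non-null
p-values depend on the null ones. In ours they are constants, and the choice of
groups does the matching.

In addition, we identify two kinds of selection for which the factor $s$ is
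correct at small levels: screening each group by its own p-values, for which we
give an exact non-asymptotic answer, and choosing the union with the most
discoveries.

\subsection{Organization of article}

Section~\ref{sec:set} gives the settings and treats these two kinds of
selection. Section~\ref{sec:arb} contains the main results, and
Section~\ref{sec:normal} concerns Normal means. Open issues are discussed in
Section~\ref{sec:dis}. All proofs are in the appendix.

\section{Grouped hypotheses testing after selection}\label{sec:set}

Let $H_1,\ldots,H_m$ have p-values $\mathbf p=(p_1,\ldots,p_m)$, and let $I_0$
index the true nulls. Throughout, $F_i(t)=\Pr(p_i\le t)\le t$ for $i\in I_0$.
The indices are partitioned into groups $G_1,\ldots,G_l$. Group $j$ has size
$n_j$, null proportion $\pi_{j0}$ and non-null proportion
$\pi_{j1}=1-\pi_{j0}$. Put $S=\{j:\pi_{j0}<1\}$ and
$\mathbb N_s=\{1,\ldots,s\}$. The p-values are ``PRDS'' \citep{BY} if
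$\Pr(\mathbf p\in D\mid p_i=t)$ is nondecreasing in $t$ for each $i\in I_0$ and
each measurable increasing set $D$. Independent p-values are PRDS.

\subsection{The quasi-adaptive sGBH and the pooled BH}

Suppose $s$ groups are available for selection, and that group $j$ carries
constants $a_j>0$ and $N_j\ge n_j\pi_{j0}$. For nonempty
$T\subseteq\mathbb N_s$ and $j\in T$, define
\begin{equation}
\theta_{jT}=\frac{a_j}{\sum_{h\in T}a_h},\qquad
t_{jT}(r)=\frac{\alpha\,\theta_{jT}\,r}{N_j},\qquad
D_T(r)=\sum_{j\in T}\sum_{i\in G_j}\one\{p_i\le t_{jT}(r)\}.
\label{eq:crit}
\end{equation}
Let $R_T$ be the largest $r\in\mathbb N_m$ with $D_T(r)\ge r$, or $0$ if there
is none. The analysis of $T$ rejects the $R_T$ hypotheses counted in
$D_T(R_T)$, and nothing if $R_T=0$. Let $V_{jT}$ be the number of true nulls
that it rejects in $G_j$. Its false discovery proportion is
$\FDP_T=\sum_{j\in T}V_{jT}/(R_T\vee1)$, and we set $\FDP_\varnothing=0$. If
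$N_j=0$, we set $t_{jT}=\infty$; such a group has no true nulls and contributes
nothing to any error bound.

A ``selection rule'' is a measurable map
$\mathbf p\mapsto\hat S\subseteq\mathbb N_s$, and the FDR after selection is
$\FDR=\E[\FDP_{\hat S}]$. Our upper bounds hold for all $a_j$ and $N_j$. Two
choices are of particular interest.
\begin{itemize}
\item ``qGBH'' applies BH to the selected groups after multiplying the p-values
in $G_j$ by $\pi_{j0}(1-\pi_{0,\hat S})/\pi_{j1}$, where $\pi_{0,\hat S}$ is the
null proportion among the selected hypotheses. Groups outside $S$ have infinite
weights and do not affect the outcome. After discarding them, qGBH is
\eqref{eq:crit} with $s=|S|$, $a_j=n_j\pi_{j1}$ and $N_j=n_j\pi_{j0}$.
\item The ``pooled BH'' applies BH to the selected groups without weights. It is
\eqref{eq:crit} with $s=l$ and $a_j=N_j=n_j$.
\end{itemize}
The ``generic adaptive sGBH'' of \citet{CS} instead multiplies the selected
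p-values by the weights
\begin{equation}
\hat v_j=\frac{\{n_j-R_j(\lambda)+1\}\{R(\lambda)+l-1\}}{m(1-\lambda)R_j(\lambda)}
\label{eq:generic}
\end{equation}
of \citet{NS}. Here $\lambda\in(0,1)$ is fixed, and $R_j(\lambda)$ and
$R(\lambda)$ count the p-values not exceeding $\lambda$ in $G_j$ and overall.

\subsection{Two kinds of selection with linear cost}

\begin{definition}
A selection rule is ``groupwise'' if, for each $j$, the event $\{j\in\hat S\}$
is determined by the p-values in $G_j$.
\end{definition}

The rules of \citet{CS}, which apply the test of \citet{Simes} or the
Kolmogorov--Smirnov test to each group, are groupwise.

\begin{theorem}\label{thm:groupwise}
Assume that the p-values are PRDS and that different groups are independent.
Let $\hat S$ be groupwise with $\Pr(j\in\hat S)\ge\beta$ for all $j$, where
$\beta\in[0,1]$, and put $\gamma=\max\{\alpha,\beta\}$. Then
\begin{equation}
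\FDR\le\frac{\alpha}{\gamma}\bigl\{1-(1-\gamma)^s\bigr\}.
\label{eq:groupwise}
\end{equation}
In particular, every groupwise rule has $\FDR\le1-(1-\alpha)^s$. For every $s$,
$\beta$ and $\alpha<1/2$, equality in \eqref{eq:groupwise} is attained with
independent p-values, both for qGBH and for the pooled BH.
\end{theorem}

No monotonicity is required of the rule. When $\gamma<1/2$, the rule that gives
equality for qGBH is the Simes test at level $2\gamma$. So qGBH with Simes
selection can be anti-conservative as soon as $|S|\ge2$. For groups of size
one, the limiting factor $1/\gamma$ is familiar from the conditional p-values of
\citet{ZSS}.

The second kind of selection looks at all groups jointly. It is covered by a
direct application of a lemma of \citet{BR}.

\begin{proposition}\label{prop:greedy}
If the p-values are PRDS and $\hat S$ maximizes $R_T$, then $\FDR\le s\alpha$.
\end{proposition}

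\section{Arbitrary selection of groups}\label{sec:arb}

We now let $\hat S$ depend on $\mathbf p$ in any way, and restrict only the
values that it may take. For $K\ge1$ and $L\ge0$, let
$g_K(L)=K(1-e^{-L/K})$.

\begin{definition}
A ``menu'' $\cT$ is a collection of nonempty subsets of $\mathbb N_s$ that
contains all singletons. Given an ordering $\sigma$ of $\mathbb N_s$, the
``leader'' of $T$ is its highest element under $\sigma$. Let $K_j(\sigma)$ be the
number of members of $\cT$ with leader $j$, and set
\[
C_\cT(L)=\max_\sigma\sum_{j=1}^s g_{K_j(\sigma)}(L),
\qquad
\bar C_\cT(L)=\max_\sigma\sum_{j=1}^s\min\{K_j(\sigma),L\}.
\]
\end{definition}

For the ``full menu'' of all nonempty subsets, the numbers $K_j(\sigma)$ are
$1,2,4,\ldots,2^{s-1}$ in some order, so that $C_\cT$ is the function $C_s$ in
\eqref{eq:law}. If at most two groups may be pooled, they are $1,2,\ldots,s$.

\subsection{A non-asymptotic upper bound}

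\begin{theorem}\label{thm:upper}
Let $\hat S$ take values in $\cT\cup\{\varnothing\}$, and let
$L=\log\{1/(s\alpha)\}\ge0$. If the p-values are independent, then for every
$A\ge1$,
\begin{equation}
\FDR\le\E\Bigl[\max_{T\in\cT}\FDP_T\Bigr]
\le\alpha\Bigl\{\frac{2s}{A}+C_\cT(L+2\log A)\Bigr\}.
\label{eq:upper}
\end{equation}
If they are PRDS, then \eqref{eq:upper} holds with $\bar C_\cT$ in place of
$C_\cT$.
\end{theorem}

The bound involves neither the group sizes nor the accuracy of $\hat S$.
Letting $A\to\infty$ gives $|\cT|\alpha$, which for $s=1$ is Proposition~1 of
\citet{CS}. The choice $A=L$ is asymptotically exact, as we show next.

\subsection{The worst case and the optimal correction}

Let $\FDR^*_\cT(\alpha)$ be the supremum of the FDR at nominal level $\alpha$
over all group sizes, all null proportions, all distributions of independent
p-values and all selection rules with values in $\cT\cup\{\varnothing\}$.

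\begin{theorem}\label{thm:sharp}
Let $L=\log\{1/(s\alpha)\}\ge1$. For qGBH and for the pooled BH, for every $s$
and every menu $\cT$,
\begin{equation}
\left|\frac{\FDR^*_\cT(\alpha)}{\alpha\,C_\cT(L)}-1\right|\le\frac{6+2\log L}{L}.
\label{eq:sharp}
\end{equation}
The lower bound on $\FDR^*_\cT(\alpha)$ also holds for the generic adaptive sGBH
with $s=l$. It remains valid for all three procedures if the selection rule must
be invariant under permutations of the p-values within each group.
\end{theorem}

We make three remarks on the full menu, with $L\to\infty$. They use the
inequalities
\begin{equation}
0\le\sum_{k=0}^{s-1}\min\{2^k,L\}-C_s(L)
\le\sum_{k:\,2^k\le L}2^k+\sum_{k:\,2^k>L}\frac{L^2}{2^{k+1}}\le3L .
\label{eq:compare}
\end{equation}
Firstly, there is a transition at $s\approx\log_2L$:
\[
C_s(L)\sim2^s-1\ \text{ if }\ 2^s/L\to0,
\qquad
C_s(L)=L\{s-\log_2L+O(1)\}\ \text{ if }\ 2^s\ge L .
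\]
Secondly, when $2^s$ is of order $L\log L$, both bounds mentioned in the
introduction are of order $\alpha L\log L$, whereas the truth is of order
$\alpha L\log\log L$. Thirdly, Theorem~\ref{thm:upper} and \eqref{eq:compare}
show that the worst case under PRDS is also asymptotic to $\alpha C_s(L)$
whenever $2^s/L$ tends to $0$ or to $\infty$. In all cases it exceeds
$\alpha C_s(L)$ by a factor of at most $e/(e-1)+o(1)$, since
$g_K(L)\ge(1-e^{-1})\min\{K,L\}$.

Theorem~\ref{thm:sharp} determines how far the nominal level must be lowered to
reach a target FDR level $q$ when nothing is known about the selection rule.

\begin{corollary}\label{cor}
Put $\alpha_q=q/C_\cT(\log(1/q))$. For each $\varepsilon\in(0,1)$ there is
$q_0>0$, depending only on $\varepsilon$, such that for qGBH and the pooled BH,
all $q<q_0$, all $s$ and all menus,
\[
\FDR^*_\cT\bigl((1-\varepsilon)\alpha_q\bigr)<q<
\FDR^*_\cT\bigl((1+\varepsilon)\alpha_q\bigr).
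\]
\end{corollary}

Thus, at small levels, the divisor $\sum_{k<s}2^k(1-q^{2^{-k}})$ plays the role
for arbitrary selection of groups that the harmonic sum of \citet{BY} plays for
arbitrary dependence. It does not depend on the number of hypotheses.

\section{The Normal means problem}\label{sec:normal}

The lower bound in Theorem~\ref{thm:sharp} uses groups of very different sizes
and carefully placed non-null p-values. Neither is needed for the factor
$2^s-1$. Let $p_i=1-\Phi(z_i)$, where the $z_i$ are independent Normal variables
with unit variance. Their means are $0$ for true nulls and a fixed $\mu>0$ for
false nulls. Let the $s$ groups have a common size $n$ and fixed rational null
proportions $\pi_{j0}\in(0,1)$. Define the odds and their averages by
\[
\omega_j=\frac{\pi_{j1}}{\pi_{j0}},\qquad
\bar\omega_T=\frac{\sum_{j\in T}\pi_{j1}\omega_j}{\sum_{j\in T}\pi_{j1}} .
\]

\begin{theorem}\label{thm:normal}
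Assume that the $2^s-1$ numbers $\bar\omega_T$ are distinct and that
$\max_j\omega_j/\min_j\omega_j<e^{\mu^2}$. Then there are group sizes
$n=n(\alpha)$ and selection rules for which qGBH satisfies
$\FDR/\alpha\to2^s-1$ as $\alpha\to0$.
\end{theorem}

For example, the assumptions hold for three groups with null proportions $0.7$,
$0.8$ and $0.9$ and any $\mu\ge1.2$, and the limit is then $7$. The mechanism is
that the non-null density varies slowly near zero. Different unions therefore
make numbers of rejections of different orders of magnitude, and their FDRs come
from nearly disjoint events. The rule in this theorem maximizes $\FDP_T$. Unlike
the rule in Theorem~\ref{thm:sharp}, it uses the indices of the true nulls.

\section{Discussion}\label{sec:dis}

The cost of selecting among $s$ groups depends strongly on how the selection is
made. Screening the groups separately, or maximizing the number of discoveries,
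inflates the FDR by a factor of at most $s$. Unrestricted selection inflates it
by a factor asymptotic to $C_s(L)$. The difference is invisible under the
global null, so a selection rule that has been checked only there can still be
much more liberal than it appears.

Three issues remain. Firstly, Theorems~\ref{thm:sharp} and \ref{thm:normal}
concern small levels and very large groups, and the relative error in
\eqref{eq:sharp} vanishes slowly. At a level such as $\alpha=0.05$, we only know
that the worst case lies between $1-(1-\alpha)^s$ and the bound
\eqref{eq:upper}. Secondly, we have not found the sharp constant under PRDS when
$2^s$ is of order $L$. Thirdly, our upper bounds require deterministic $a_j$ and
$N_j$, so for the generic adaptive sGBH we have proved a lower bound only.

\appendix
\section{Proofs related to the selection of groups}

We use two published facts about PRDS p-values.
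\begin{itemize}
\item[(F1)] If $i\in I_0$, $c>0$, and $R(\mathbf p)$ is a nonnegative integer
that is nonincreasing in each p-value, then
$\E[\one\{p_i\le cR\}/(R\vee1)]\le c$
\citep[Lemma~3.2 and Proposition~3.6]{BR}.
\item[(F2)] If $p_{(1)}\le\cdots\le p_{(d)}$ are the ordered values of a fixed
set of $d$ null p-values, then
$\Pr(p_{(k)}\le ku/d\text{ for some }k)\le u$ \citep[Theorem~1.2]{BY}. Equality
holds for independent uniform p-values and $u\le1$ \citep{Simes}.
\end{itemize}
Each $R_T$ is nonincreasing in the p-values, so (F1) gives
\begin{equation}
\E\bigl[V_{jT}/(R_T\vee1)\bigr]\le\alpha\,\theta_{jT}.
\label{eq:share}
\end{equation}
Further, $g_K(L)$ is increasing in $K$, is increasing and concave in $L$, and
satisfies $g_K(0)=0$ and $g_K(L)\le L$. Since $K_j(\sigma)\ge1$, we have for
$0<L\le L'$,
\begin{equation}
s(1-e^{-L})\le C_\cT(L)\le sL,
\qquad
C_\cT(L)\le C_\cT(L')\le(L'/L)\,C_\cT(L).
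\label{eq:Cprop}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:groupwise}}

Put $q_j=\Pr(j\in\hat S)$. Fix $T$ with $\Pr(\hat S=T)>0$ and $j\in T$. The
event $\{\hat S\setminus\{j\}=T\setminus\{j\}\}$ contains $\{\hat S=T\}$, has
probability $\Pr(\hat S=T)/q_j$, and is determined by the p-values outside
$G_j$. Given those p-values, the ones in $G_j$ keep their distribution, so
\eqref{eq:share} holds conditionally. Therefore
\[
\E\Bigl[\frac{V_{jT}}{R_T\vee1}\,\one\{\hat S=T\}\Bigr]
\le\frac{\alpha\,\theta_{jT}}{q_j}\Pr(\hat S=T).
\]
Since $\sum_{j\in T}\theta_{jT}=1$ and $\FDP_T\le1$, it follows that
$\E[\FDP_T\mid\hat S=T]\le\max_{j\in T}\alpha/(\alpha\vee q_j)$. Let
$W_j=\gamma\,\one\{j\in\hat S\}/(\alpha\vee q_j)$. These variables are
independent, lie in $[0,1]$ and have means at most $\gamma$. So
\[
\FDR\le\frac\alpha\gamma\,\E\bigl[\max_jW_j\bigr]
\le\frac\alpha\gamma\,\E\Bigl[1-\prod_j(1-W_j)\Bigr]
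\le\frac\alpha\gamma\bigl\{1-(1-\gamma)^s\bigr\}.
\]

For equality with qGBH, let each group consist of one true null with a uniform
p-value and one false null with p-value $1$. Select a group if its smaller
p-value is at most $\gamma$. The critical values are $\alpha r/|T|$, and
$R_T\le2|T|$, so no false null is rejected when $\alpha<1/2$. Given
$\hat S=T\ne\varnothing$, the selected null p-values are independent and uniform
on $(0,\gamma)$. By (F2), a rejection then occurs with probability
$\alpha/\gamma$, and in that case $\FDP_T=1$. Since
$\Pr(\hat S\ne\varnothing)=1-(1-\gamma)^s$, equality holds. For the pooled BH,
omit the false nulls.

\subsection{Proof of Proposition~\ref{prop:greedy}}

The number of rejections $R=\max_TR_T$ is nonincreasing in the p-values. A
rejected hypothesis in $G_j$ has $p_i\le\alpha R/N_j$. By (F1), each group
contributes at most $\alpha$ to the FDR.

\subsection{Proof of Theorem~\ref{thm:upper}}

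For $0<x\le y$, let $\phi(u)=(\min\{u,y\}-x)_+$. The following lemma is a
truncated form of the martingale inequality of \citet{DP} and \citet{HK}. We
include a proof.

\begin{lemma}\label{lem}
If $Y_1,\ldots,Y_K$ is a nonnegative supermartingale with $\E[Y_1]\le\alpha$,
then $\E[\phi(\max_kY_k)]\le\alpha\,g_K(\log(y/x))$.
\end{lemma}

\noindent\emph{Proof.} Adding the increasing compensator in the Doob
decomposition gives a larger martingale with the same first term. So we may
assume that $Y$ is a martingale. Let $Q_0=x$, $Q_k=\min\{Q_{k-1}\vee Y_k,y\}$
and $\Delta_k=1-Q_{k-1}/Q_k$. If $\Delta_k>0$, then $Q_k\le Y_k$. Hence
\[
\phi\bigl(\max_kY_k\bigr)=Q_K-x=\sum_kQ_k\Delta_k\le\sum_kY_k\Delta_k .
\]
As $\Delta_k$ is adapted, the right side has expectation
$\E[Y_K\sum_k\Delta_k]$. The product of the ratios $Q_{k-1}/Q_k$ is at least
$x/y$. By the inequality of arithmetic and geometric means,
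$\sum_k\Delta_k\le K\{1-(x/y)^{1/K}\}$.\hfill$\square$

\medskip
We prove the theorem in two steps: \textbf{Step 1} treats one group, and
\textbf{Step 2} combines the groups through a random ordering. Let $V_j(t)$ be
the number of null p-values in $G_j$ that are at most $t$, and define
\[
M_{jT}=\frac{V_{jT}}{\theta_{jT}(R_T\vee1)},\qquad
\tau_{jT}=t_{jT}(R_T\vee1),\qquad
Z_j=\sup_{t>0}\frac{\alpha V_j(t)}{N_jt},
\]
with $Z_j=0$ if $G_j$ has no true nulls. From the definitions, \eqref{eq:share}
and (F2),
\begin{equation}
M_{jT}\le\frac{\alpha V_j(\tau_{jT})}{N_j\tau_{jT}}\le Z_j,\qquad
\E[M_{jT}]\le\alpha,\qquad
\Pr(Z_j>u)\le\frac\alpha u\quad(u>0).
\label{eq:M}
\end{equation}

\textbf{Step 1.} Fix $j$ and a collection $\mathcal U$ of $K$ sets, each
containing $j$. We claim that
\begin{equation}
\E\Bigl[\phi\Bigl(\max_{T\in\mathcal U}M_{jT}\Bigr)\Bigr]\le
\begin{cases}
\alpha\,g_K(\log(y/x))&\text{under independence},\\
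\alpha\min\{K,\log(y/x)\}&\text{under PRDS}.
\end{cases}
\label{eq:onegroup}
\end{equation}
Under PRDS, \eqref{eq:M} bounds the left side both by $K\alpha$ and by
$\int_x^y\Pr(Z_j>u)\,du\le\alpha\log(y/x)$.

Under independence, condition on all p-values except the null ones in $G_j$. Let
$t_1>t_2>\cdots$ be the finitely many distinct values of $t_{jT}(r)$ with
$T\in\mathcal U$ and $r\in\mathbb N_m$. Let $\mathcal F_k$ be generated by the
indicators $\one\{p_i\le t_{k'}\}$ with $i\in G_j\cap I_0$ and $k'\le k$, and
put
\[
X_k=\frac{\alpha}{N_j}\sum_{i\in G_j\cap I_0:\ F_i(t_k)>0}
\frac{\one\{p_i\le t_k\}}{F_i(t_k)} .
\]
By independence, $X$ is a nonnegative supermartingale with $\E[X_1]\le\alpha$.
Since $F_i(t)\le t$, we have $X_k\ge\alpha V_j(t_k)/(N_jt_k)$ almost surely.

Define $\kappa_T$ by $t_{\kappa_T}=\tau_{jT}$. The event $\{\kappa_T\le k\}$
occurs exactly when there is an $r$ with $t_{jT}(r)\ge t_k$ such that $r=1$ or
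$D_T(r)\ge r$. For such $r$ the count $D_T(r)$ is $\mathcal F_k$-measurable, so
$\kappa_T$ is a stopping time. The order statistics of these $K$ stopping times
are also stopping times. Sampling $X$ at them gives a nonnegative
supermartingale $Y_1,\ldots,Y_K$ with $\E[Y_1]\le\alpha$ and, by \eqref{eq:M},
$\max_{T\in\mathcal U}M_{jT}\le\max_kY_k$. Lemma~\ref{lem} now gives
\eqref{eq:onegroup}.

\textbf{Step 2.} Independently of $\mathbf p$, draw independent exponential
variables with rates $a_1,\ldots,a_s$. Let $\sigma$ order the groups so that a
smaller variable means a higher position, and let $J(T)$ be the leader of $T$.
Then $\Pr(J(T)=j)=\theta_{jT}$ for every $T$ and $j\in T$. Writing $\E_\sigma$
for the expectation over $\sigma$ alone, we have, simultaneously for all $T$,
\[
\FDP_T=\sum_{j\in T}\theta_{jT}M_{jT}=\E_\sigma\bigl[M_{J(T),T}\bigr].
\]
On the event $\{\max_jZ_j\le y\}$, every $M_{jT}$ is at most $y$, so that
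$M_{jT}\le x+\phi(M_{jT})$. On its complement we use $\FDP_T\le1$. Thus
\[
\max_{T\in\cT}\FDP_T\le\one\bigl\{\max_jZ_j>y\bigr\}+x+
\E_\sigma\Bigl[\sum_{j=1}^s\phi\Bigl(\max_{T\in\cT:\,J(T)=j}M_{jT}\Bigr)\Bigr].
\]
For fixed $\sigma$, the inner maximum is over a deterministic collection of
$K_j(\sigma)$ sets. Fubini's theorem, \eqref{eq:M} and \eqref{eq:onegroup} give
\[
\E\Bigl[\max_{T\in\cT}\FDP_T\Bigr]\le\frac{s\alpha}{y}+x+\alpha\,C_\cT(\log(y/x))
\]
under independence, and the same with $\bar C_\cT$ under PRDS. Taking $y=A$ and
$x=s\alpha/A$ proves the theorem.

\subsection{Proof of Theorem~\ref{thm:sharp}}

Taking $A=L$ in Theorem~\ref{thm:upper} and using \eqref{eq:Cprop} gives
$\FDR^*_\cT(\alpha)\le\alpha C_\cT(L)\{1+(4+2\log L)/L\}$. The lower bound is
vacuous for $1\le L\le10$, so assume $L>10$. We construct a configuration in
\textbf{Step 1}, compute its rejections in \textbf{Step 2}, and bound its FDR in
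\textbf{Step 3}.

\textbf{Step 1.} Set
\[
\Lambda=L-2\log L,\qquad U=\lceil Le^\Lambda\rceil=\lceil e^L/L\rceil,\qquad
B=4sU+1 .
\]
Relabel the groups so that the natural ordering attains $C_\cT(\Lambda)$, and
let $K_j$ be the number of $T\in\cT$ with $\max T=j$. For a positive integer
$c$, give group $j$ exactly $\nu_j=cB^j$ true nulls and $B^j$ false nulls. The
null p-values are independent and uniform. The sums $\nu_T=\sum_{j\in T}\nu_j$
are distinct, and $\nu_T\le\nu_j/(1-1/B)$ when $\max T=j$. Choose
$\eta\in(0,1/B]$, not depending on $c$, such that
\begin{equation}
(1+\eta)\nu_{T'}<(1-\eta)\nu_T\qquad\text{whenever }\nu_{T'}<\nu_T .
\label{eq:eta}
\end{equation}

In this proof, $t_{jT}(r)$ denotes the critical value of whichever of the three
procedures is under study, and $D_T$, $R_T$ and $\FDP_T$ are defined from it as
before. Let $\mathcal W$ be the event that
\begin{equation}
(1-\eta)\frac{\alpha r}{\nu_T}\le t_{jT}(r)\le(1+\eta)\frac{\alpha r}{\nu_T}
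\qquad\text{for all }T,\ j\in T\text{ and }r .
\label{eq:W}
\end{equation}
For qGBH, $t_{jT}(r)=\alpha r/\nu_T$. For the pooled BH this is multiplied by
$c/(c+1)$. For the generic adaptive sGBH it is further divided by $\hat v_j$,
which tends to $1$ in probability as $c\to\infty$ by the law of large numbers.
(This is so whether \eqref{eq:generic} is computed from all groups or from those
in $T$.) In each case, $\Pr(\mathcal W)\to1$ as $c\to\infty$.

We now place the non-null p-values of group $j$, suppressing $j$ in the notation.
List the members of $\cT$ with maximum $j$ as $T_1,\ldots,T_K$, where $K=K_j$
and $\nu_{T_1}>\cdots>\nu_{T_K}$. Put $\rho=e^{\Lambda/K}$, $u_0=1$, and
\[
u_k=\lceil L\rho^k\rceil,\qquad b_k=(1-\eta)\frac{\alpha u_k}{\nu_{T_k}},
\qquad k=1,\ldots,K .
\]
Then $u_K=U$ and $b_1<\cdots<b_K$. For each $k$, let $u_k-u_{k-1}$ false nulls
have the constant p-value $b_k$. This uses $U-1$ of them. The remaining false
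nulls have p-value $1$.

\textbf{Step 2.} For $i\in I_0$, let $\mathcal E_i$ be the event that, for every
group $h$ and every $t>0$, at most $\nu_ht/(3\alpha U)$ null p-values in
$G_h\setminus\{i\}$ are at most $t$. It is independent of $p_i$, and by (F2),
\begin{equation}
\Pr(\mathcal E_i)\ge1-3s\alpha U\ge1-3/L-3e^{-L}\ge1-4/L .
\label{eq:Ei}
\end{equation}
Let $i\in G_j\cap I_0$ and $T=T_k$. We claim that on
$\mathcal W\cap\mathcal E_i\cap\{p_i\le b_k\}$, the analysis of $T$ rejects $H_i$
and has $R_T=u_k$.

At $r=u_k$, the count $D_T(r)$ includes $p_i$ and $u_k-1$ non-null p-values of
$G_j$. So it suffices to show that $D_T(r)<r$ for $r>u_k$. We may assume that
$r$ is at most the number of hypotheses in the union, which is at most $2\nu_T$.
The critical values are then at most $3\alpha<1$, and p-values equal to $1$ are
not counted. There are three contributions to $D_T(r)$.
\begin{itemize}
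\item[(a)] \emph{The p-value $p_i$ and the false nulls of $G_j$.} Let $k'\ge k$
be the largest index with $b_{k'}\le t_{jT}(r)$. The contribution is
$u_{k'}\le U$. It is less than $r$: this is clear if $k'=k$, and follows from
\eqref{eq:eta} and \eqref{eq:W} if $k'>k$.
\item[(b)] \emph{The false nulls of the other groups in $T$.} Each such p-value
is at least $(1-\eta)\alpha/\nu_{T'}$ for some $T'\subseteq\mathbb N_{j-1}$, and
$\nu_{T'}<\nu_T/(B-1)$. It is counted only if
$r>(B-1)(1-\eta)/(1+\eta)\ge2sU$. So the contribution is $0$ if $r\le2sU$, and
at most $(s-1)U$ otherwise.
\item[(c)] \emph{The true nulls other than $H_i$.} By $\mathcal E_i$ and
\eqref{eq:W}, the contribution is at most $(1+\eta)r/(3U)<r/(2U)$.
\end{itemize}
If $r\le2U$, then (b) and (c) vanish and $D_T(r)<r$ by (a). If $r>2U$, then (a)
and (b) together are less than $r/2$, and so is (c). The claim follows.

\textbf{Step 3.} Let $\hat S$ maximize over $T\in\cT$, with a fixed rule for
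ties, the proportion of rejected p-values that lie outside the finite set of
constants used in Step~1. This rule is invariant under permutations within
groups, and almost surely $\FDP_{\hat S}=\max_{T\in\cT}\FDP_T$.

Restoring the index $j$, put $\rho_j=e^{\Lambda/K_j}$,
$d_j=(1-1/B)^2\alpha L/\nu_j$ and
$\mathcal J_{jk}=(d_j\rho_j^{k-1},d_j\rho_j^k]$. If $i\in G_j\cap I_0$ and
$p_i\in\mathcal J_{jk}$, then $p_i\le b_k\le\alpha U/\nu_j$. In that case
$\mathcal E_{i'}$ fails for every $i'\ne i$. Hence the events
$\mathcal E_i\cap\{p_i\in\mathcal J_{jk}\}$ are disjoint for different pairs
$(i,k)$. On the intersection of such an event with $\mathcal W$, Step~2 gives
$\FDP_{\hat S}\ge1/u_k\ge1/\{(L+1)\rho_j^k\}$. By \eqref{eq:Ei},
\begin{align*}
\FDR+\Pr(\mathcal W^c)
&\ge\Bigl(1-\frac4L\Bigr)\sum_{j=1}^s\nu_j\sum_{k=1}^{K_j}
\frac{d_j(\rho_j^k-\rho_j^{k-1})}{(L+1)\rho_j^k}\\
&=\Bigl(1-\frac4L\Bigr)\Bigl(1-\frac1B\Bigr)^2\frac{L}{L+1}\,
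\alpha\,C_\cT(\Lambda).
\end{align*}
Since $B\ge4e^L/L\ge2L$, the product of the first three factors is at least
$1-6/L$. By \eqref{eq:Cprop}, $C_\cT(\Lambda)\ge(1-2L^{-1}\log L)C_\cT(L)$.
Letting $c\to\infty$ completes the proof.

\subsection{Proof of Corollary~\ref{cor}}

Let $L_q=\log(1/q)$ and $\alpha=(1\pm\varepsilon)\alpha_q$. By \eqref{eq:Cprop},
$1-q\le C_\cT(L_q)/s\le L_q$. So $L=\log\{1/(s\alpha)\}=L_q+O(\log L_q)$ as
$q\to0$, and \eqref{eq:Cprop} gives $C_\cT(L)/C_\cT(L_q)\to1$. Both statements
are uniform in $s$ and $\cT$. Theorem~\ref{thm:sharp} then gives
$\FDR^*_\cT(\alpha)/q\to1\pm\varepsilon$, with the same uniformity.

\subsection{Proof of Theorem~\ref{thm:normal}}

Let $\hat S$ maximize $\FDP_T$. By \eqref{eq:share}, $\FDR\le(2^s-1)\alpha$. For
the lower bound, we locate each $R_T$ in \textbf{Step 1} and add the
contributions of the unions in \textbf{Step 2}. All limits are as $\alpha\to0$,
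and now $\Lambda=\log(1/\alpha)$.

\textbf{Step 1.} The non-null p-values have the concave distribution function
$F(t)=1-\Phi(\zeta_t-\mu)$, where $\zeta_t=\Phi^{-1}(1-t)$. Let $w(t)=F(t)/t$.
By Mills' ratio, as $t\to0$,
\[
w(t)\sim\exp(\mu\zeta_t-\mu^2/2),\qquad
\log t=-\zeta_t^2/2-\log\zeta_t+O(1).
\]
Define $t_0$ by $\alpha w(t_0)=1$. Then $\zeta_{t_0}\sim\Lambda/\mu$, and
$\log(1/t_0)$ is of order $\Lambda^2$. Suppose that $\log(t/t_0)=a\Lambda+O(1)$
for a fixed real $a$. Then $\zeta_t/\zeta_{t_0}\to1$ and
$(\zeta_{t_0}^2-\zeta_t^2)/2=a\Lambda+O(1)$. So $\zeta_{t_0}-\zeta_t\to a\mu$,
and
\begin{equation}
\alpha w(t)\to e^{-a\mu^2}.
\label{eq:w}
\end{equation}

By the assumption on the odds, there is a real $b$ such that all the numbers
$c_T=b+\mu^{-2}\log\bar\omega_T$ lie in $(0,1)$. They are distinct. Fix
$\delta>0$ such that they are more than $3\delta$ apart from each other, from
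$0$ and from $1$. Since $\alpha^{1-b}/t_0\to\infty$, we can take
$n\sim\alpha^{1-b}/t_0$ with every $n\pi_{j0}$ an integer. If $r\sim\alpha^{-c}$
for a fixed $c$, then $\log(t_{jT}(r)/t_0)=(c-b)\Lambda+O(1)$, and \eqref{eq:w}
gives
\begin{equation}
\frac{\E[D_T(r)]}{r}
=\alpha+\sum_{j\in T}\theta_{jT}\,\omega_j\,\alpha w(t_{jT}(r))
\to e^{(c_T-c)\mu^2}.
\label{eq:mean}
\end{equation}

Put $r_T^-=\lceil\alpha^{\delta-c_T}\rceil$ and $r_T^+=\alpha^{-\delta-c_T}$.
Both tend to infinity, and $D_T(r)$ is a sum of independent indicators. By
\eqref{eq:mean} and Chebyshev's inequality, $\Pr(D_T(r_T^-)\ge r_T^-)\to1$. The
function $r\mapsto\E[D_T(r)]$ is concave and vanishes at $0$. So
\eqref{eq:mean} also shows that $\E[D_T(r)]/r$ is bounded by a constant less than
$1$ for all $r\ge r_T^+$ and all small $\alpha$. Chernoff's bound then gives
$\Pr(D_T(r)\ge r-1)\le e^{-\chi r}$ for these $r$, with a fixed $\chi>0$. The sum
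of these bounds over integers $r>r_T^+$ tends to $0$.

Let $R_T^{(i)}$ be the value of $R_T$ when $p_i$ is replaced by $0$. This
replacement raises each count by $0$ or $1$. Hence, with probability tending to
$1$, we have $r_T^-\le R_T^{(i)}\le r_T^+$ for all $i$ and $T$.

\textbf{Step 2.} For $i\in G_j\cap I_0$, put $x_i=N_jp_i/\alpha$, which is
uniform on $(0,N_j/\alpha)$. Let $\mathcal A_i$ be the event that
$r_T^-\le R_T^{(i)}\le r_T^+$ for all $T$, and that $x_{i'}>\alpha^{\delta-1}$
for all $i'\in I_0\setminus\{i\}$. The second requirement fails with probability
at most $s\alpha^\delta$. So $\Pr(\mathcal A_i)\to1$ uniformly in $i$. Both
$\mathcal A_i$ and the $R_T^{(i)}$ are determined by the p-values other than
$p_i$. For $T\ni j$, let
\[
\mathcal B_{iT}=\mathcal A_i\cap
\bigl\{\alpha^{2\delta-c_T}<x_i\le\theta_{jT}R_T^{(i)}\bigr\}.
\]
For fixed $i$ these events are disjoint, because the $c_T$ are more than
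$3\delta$ apart. For different $i$ they are disjoint, because $\mathcal B_{iT}$
implies $x_i\le\alpha^{\delta-1}$. On $\mathcal B_{iT}$, the counts $D_T(r)$ with
$r\ge R_T^{(i)}$ are the same as when $p_i=0$. So $R_T=R_T^{(i)}$, $H_i$ is
rejected, and $\FDP_T\ge1/R_T^{(i)}$. Integrating over $x_i$ and using
$R_T^{(i)}\ge\alpha^{\delta-c_T}$, we obtain
\[
\FDR\ge\sum_T\sum_{j\in T}\sum_{i\in G_j\cap I_0}
\frac{\alpha}{N_j}\bigl(\theta_{jT}-\alpha^\delta\bigr)\Pr(\mathcal A_i)
=(1-o(1))(2^s-1)\,\alpha ,
\]
since $G_j$ contains exactly $N_j$ true nulls and $\sum_{j\in T}\theta_{jT}=1$.
This proves the theorem.

\end{document}
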